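# A SHARP THRESHOLD FOR EFFICIENT SCORE TESTS WITH A WEAK SURROGATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the predictor $X$ in a generalized linear model is seen only through $W=X+Z$, where the independent error $Z$ has known density $f_Z$ and unit variance. For a fixed smooth predictor density, Stefanski and Carroll (1991) gave a test of no association that is asymptotically as powerful as the score test that knows $m(w)=E(X|W=w)$. We determine how weak the surrogate can be before this becomes impossible.

Let $\rho=\mathrm{Var}\{m(W)\}$ and let $L_n$ solve $nf_Z(L_n)=1$. The predictor law may vary with $n$, subject to $n\rho\to\infty$ and a Lindeberg condition. For normal errors, and for a class of infinitely divisible errors with exponential or heavier tails, a single test is efficient whenever $n\rho/L_n^3\to\infty$. No test is efficient throughout the range $\rho\ge AL_n^3/n$, however large the constant $A$. If the lower limit on $\rho$ is of smaller order, every test has worst-case local power asymptotically no greater than its size. The threshold has order $(\log n)^{3/2}/n$ for normal errors, $(\log n)^3/n$ for Laplace errors, and $n^{-(\nu-2)/(\nu+1)}$ for Student errors with $\nu>2$ degrees of freedom.

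*Key Words and Phrases:* Adaptive testing, Empirical Bayes, Lower bounds, Measurement error models, Oracle inequalities, Score tests.

## 1. INTRODUCTION

Let the predictor $X$ have an unknown distribution $G$ with finite variance. Given $X=x$, let $Y$ have density $p_t$ with $t=\beta(x-EX)$, where

$$p_t(y)=\exp[\{y\zeta-b(\zeta)\}/\gamma+c(y,\gamma)],\qquad \zeta=g(\alpha+t). \tag{1.1}$$

We assume that the family is nondegenerate, that $g$ is twice continuously differentiable with values in the interior of the natural parameter space, and that $g'(\alpha)>0$. The data are $n$ independent copies of $(W,Y)$. Here $W=X+Z$, and $Z$ is independent of $(X,Y)$ with known density $f_Z$. Units are chosen so that $\mathrm{Var}(Z)=1$.

To test $H_0:\beta=0$ against $\beta>0$, one assigns scores $x=(x_1,\dots,x_n)$ to the subjects and computes

$$T(x)=\sum_i(x_i-\bar x)Y_i\Big/\Big[S_Y\Big\{\sum_i(x_i-\bar x)^2\Big\}^{1/2}\Big], \tag{1.2}$$

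where $S_Y^2$ is the sample variance of the responses and $0/0=0$. The scores $W_i$ give the usual statistic $T_U$. The scores $m(W_i)$, where $m(w)=E(X|W=w)$, give the efficient statistic $T_E$ (Tosteson and Tsiatis, 1988). Stefanski and Carroll (1991) showed that $m$ can be estimated from the $W_i$ with no asymptotic loss of power, for fixed $G$ with a smooth density and under moment conditions.

The information about $\beta$ in the sample is proportional to $n\rho$, where

$$\rho=\rho(G)=\mathrm{Var}\{m(W)\}.$$

Thus $n\rho$ plays the part of the concentration parameter for weak instruments (Staiger and Stock, 1997). Writing $v=\mathrm{Var}(X)$, the efficiency of $T_U$ relative to $T_E$ is

$$\mathrm{corr}^2\{W,m(W)\}=v^2/\{(1+v)\rho\}\ \ge\ \rho/(1+\rho). \tag{1.3}$$

Large gains from estimating $m$ are therefore possible only when $\rho$ is small. This is also when the $W_i$ look most like pure error, and asymptotics with $G$ fixed do not say whether the gains can be realized. We let $G$ vary with $n$ and find the exact order of $\rho$ at which they cease to be attainable.

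The closest later work concerns empirical Bayes regret, $E\{\hat m(W)-m(W)\}^2$, under normal errors. Jiang and Zhang (2009) obtained the upper bound $(\log n)^5/n$ for light-tailed $G$, and Polyanskiy and Wu (2021) gave lower bounds. The minimax regret is now known to have order $(\log n/\log\log n)^2/n$ when $G$ is supported in a fixed interval (Chen and Wu, 2026). It has order $(\log n)^2/n$ under a sub-Gaussian bound and $n^{-2/3}$ under a second moment bound (Liu, 2026). On each class, these results give efficient tests when $\rho$ is of larger order than the regret.

They do not locate the boundary for testing, because (1.2) is scale invariant and only the error relative to $\rho$ matters. For normal errors we show that the boundary is $(\log n)^{3/2}/n$. This is below all the rates just quoted, although no bound on the support or moments of $G$ is imposed. We also find the boundary for a class of heavier-tailed errors. Our lower bounds apply to all tests, including those that use the responses to learn about $m$.

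## 2. CONDITIONAL EXPECTATIONS AND TESTS

Put $\tau(z)=E\{Z^21(|Z|>z)\}$. We work under one of two assumptions.

**(N)** $Z$ is standard normal.

**(H)** i) $f_Z$ is even, positive, nonincreasing on $[0,\infty)$ and infinitely divisible; ii) $\log f_Z$ is Lipschitz, and on $[0,\infty)$ it differs from a convex function by a bounded amount; and iii) $\tau(z)\le Cz^3f_Z(z)$ for some $C$ and all $z\ge1$.

For large $n$, let $L=L_n$ be the largest solution of

$$nf_Z(L)=1. \tag{2.1}$$

Write $f$ for the density of $W$ and $\|s\|^2=\int s^2f$. We need estimators whose squared bias is a small fraction of $\rho$, however small $\rho$ may be.

Under (H) a kernel estimator will do. By Kolmogorov's representation, the characteristic function of $Z$ satisfies $\log\phi_Z(t)=\int(e^{ity}-1-ity)y^{-2}dF(y)$ for a probability distribution $F$. Let $U$ be the product of a draw from $F$ and an independent uniform variable on $(0,1)$, independent of all else. For $0<\lambda\le1$ put

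$$K(y)=(1-y^2/\lambda^2)_+^2,\qquad K_*(y)=yK(y)-EK'(y+U),$$

and define

$$\hat m(w)=w+\sum_iK_*(W_i-w)\Big/\Big\{1+\sum_iK(W_i-w)\Big\}. \tag{2.2}$$

This is a version of the Stefanski–Carroll ratio estimator that falls back on $w$ where data are scarce. It is written in terms of the zero-bias identity (Goldstein and Reinert, 1997; for infinitely divisible laws see Arras and Houdré, 2019).

Under (N) we use the fact that $\log m'$ is a difference of convex functions. Fix $0<\epsilon\le1/8$, and let $B=L/\sqrt\epsilon$ and $J=[-2B,2B]$. Let $\mathcal U$ consist of the functions $u=u_1-u_2$ on $J$ such that $u_1,u_2$ are convex and $14B$-Lipschitz and $1/n\le\int_Je^u\le14B$. Let $\mathcal U_0\subset\mathcal U$ be a smallest $\epsilon$-net in the supremum norm. Let $\mathcal S$ be the finite set of functions

$$s(w)=a\qquad\text{or}\qquad s(w)=a+\int_{w_0}^we^{u(y)}dy,$$

where $u\in\mathcal U_0$, $w_0$ is an integer in $J$, and $a\in[-7B,7B]$ is either zero or $\pm(1+\epsilon)^j/n$ for an integer $j\ge0$. With $\chi(w)=\min\{1,(2-|w|/B)_+\}$, choose $\hat s\in\mathcal S$ to minimize $\sum_i\ell_s(W_i)$, where

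$$\ell_s=\chi^2s^2-2w\chi^2s+2(\chi^2s)'. \tag{2.3}$$

This is a weighted form of Stein's (1981) unbiased risk estimate, whose minimization over Bayes rules is studied by Ghosh *et al.* (2025). Let $\tilde m(w)$ be the point of $[w-L,w+L]$ nearest to $\hat s(w)$ when $|w|\le B$, and let $\tilde m(w)=w$ otherwise. The estimator $\hat m$ is $\tilde m$ computed from half of the sample, with the origin moved to the mean of the other half.

All three theorems below are proved in the appendix.

**THEOREM 1.** *Assume (N) or (H), and let $0<\delta<1$. There are positive constants $c_\delta,C_\delta$, depending only on $\delta$ and $f_Z$, such that for all large $n$,*

$$c_\delta L_n^3/n\ \le\ \inf_{\hat m}\sup_G\big\{E\|\hat m-m\|^2-\delta\rho(G)\big\}\ \le\ C_\delta L_n^3/n .$$

*The infimum is over estimators based on $W_1,\dots,W_n$, and the supremum is over all $G$ with finite variance. The estimators above attain the upper bound when $\lambda$ or $\epsilon$ is a small enough constant.*

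We turn to testing. Call a sequence $G_n$, with $\rho_n=\rho(G_n)$, *regular* if $n\rho_n\to\infty$ and, for each $\epsilon>0$,

$$E\big[(X-EX)^2\,1\{(X-EX)^2>\epsilon n\rho_n\}\big]=o(\rho_n). \tag{2.4}$$

Every fixed nondegenerate $G$ with finite variance gives a regular sequence. Hold $\alpha$ and $\gamma$ fixed, and let $I$ be the Fisher information for $t$ in (1.1) at $t=0$. Let $P_{n,d}$ and $E_{n,d}$ refer to the data under $G_n$ and

$$\beta=d\,(nI\rho_n)^{-1/2}.$$

Fix a critical value $z_0$, corresponding to level $1-\Phi(z_0)$. Lemma A.5 shows that along a regular sequence the test $1(T_E>z_0)$ has limiting power $\Phi(d-z_0)$, and that this is the Neyman–Pearson bound for known $G_n$. Accordingly, tests $\psi_n$ are *efficient* along $G_n$ if $E_{n,d}\psi_n\to\Phi(d-z_0)$ for every $d\ge0$.

Let $x^*$ be the vector with entries $m(W_i)$. Let $x^{(k)}$ have entries $\hat m_{(i)}(W_i)$, where $\hat m_{(i)}$ omits $W_i$ and is tuned to $\delta=k^{-4}$, $k\ge2$. By Theorem 1 there are constants $A_k$ and $n_k\uparrow\infty$, depending only on $f_Z$ and $k$, such that

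$$E|x^{(k)}-x^*|^2\le k^{-4}n\rho+A_kL^3\qquad(n\ge n_k), \tag{2.5}$$

where $|\cdot|$ is the Euclidean norm. Let $V_k$ be the centered sum of squares of $x^{(k)}$. Let $\hat k$ be the largest $k$ with $n_k\le n$ and $V_k\ge k^4A_kL^3$, or $2$ if there is none. Our statistic is $T=T(x^{(\hat k)})$.

**THEOREM 2.** *Assume (N) or (H). The test $1(T>z_0)$ is efficient along every regular sequence with $n\rho_n/L_n^3\to\infty$.*

**THEOREM 3.** *Assume (N) or (H). Let $\psi_n$ be any tests based on $(W_i,Y_i)$, $i\le n$. They may be randomized and may use the values of $\alpha$ and $\gamma$.*

*i) For every $A<\infty$ there is a regular sequence, with $\rho_n\ge AL_n^3/n$ for all large $n$, along which $\psi_n$ is not efficient.*

*ii) If $0<r_n=o(L_n^3/n)$, then for every $d>0$ there is a regular sequence, with $\rho_n\ge r_n$ for all large $n$, along which*

$$\limsup_n\,(E_{n,d}\psi_n-E_{n,0}\psi_n)\le0 .$$

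In ii) the limiting power of $T_E$ is $\Phi(d-z_0)$, which can be made arbitrarily close to one.

## 3. APPLICATIONS

The Laplace, logistic and Student distributions are infinitely divisible (Steutel and van Harn, 2004). The rest of (H) follows from the form of their densities, provided that $\nu>2$ in the Student case. Solving (2.1) gives the following orders.

| Error | $L_n$ | Threshold for $\rho$ |
|---|---|---|
| Normal | $(\log n)^{1/2}$ | $(\log n)^{3/2}/n$ |
| Laplace, logistic | $\log n$ | $(\log n)^3/n$ |
| Student, $\nu>2$ | $n^{1/(\nu+1)}$ | $n^{-(\nu-2)/(\nu+1)}$ |

The rates of Stefanski and Carroll are governed by the growth of $\phi_Z'/\phi_Z$, and they favor Laplace over normal errors. The threshold is governed by the tail of $f_Z$, and it ranks the two in the opposite order. For Student errors $\phi_Z'/\phi_Z$ is bounded, as it is for Laplace errors. Yet with three degrees of freedom, efficiency is already unattainable at $\rho\asymp n^{-1/4}$.

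A rare exposure illustrates Theorem 2. Let $X$ equal $a_n=(\log n)^2$ with probability $n^{-1/2}$ and zero otherwise, and let the error be normal or Laplace. Rounding $W$ to $0$ or $a_n$ shows that $v-\rho\le a_n^2P(|Z|\ge a_n/2)$. Hence $\rho\sim v\sim n^{-1/2}(\log n)^4$, and the sequence is regular. The relative efficiency (1.3) of the usual test tends to zero, while $T$ is fully efficient without being told the form of $G$.

The examples behind Theorem 3 are also rare exposures. Almost all subjects have $X=0$. The others lie at an unknown subset of order $L$ possible levels, each of size comparable to $L$. Every occupied level adds order $L^2/n$ to $\rho$, but its presence cannot be reliably detected. This accounts for the order $L^3/n$.

## 4. CONCLUSION

For the errors considered here, and along regular sequences, ignorance of the predictor distribution costs nothing asymptotically when $\rho$ is of larger order than $L_n^3/n$. Below that order it can cost all of the power. We have not treated errors with tails strictly between the exponential and the normal, and we do not claim that the same formula holds for them. The constants in the construction have not been tuned for practical use.

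## APPENDIX

The letters $c,C$ denote positive constants that depend only on $f_Z$, unless a subscript or the text indicates otherwise. In Lemmas A.1–A.4, $n$ exceeds a bound that may depend on the tuning constants but not on $G$. Monotonicity and finite variance give $z^3f_Z(z)\to0$, and the normal density satisfies iii) of (H). Under either assumption, therefore,

$$f_Z(z)\le C(1+|z|)^{-3},\quad L\to\infty,\quad L^3/n\to0,\quad \tau(L)\le CL^3/n. \tag{A.1}$$

Since $v=\mathrm{Cov}\{m(W),W\}$, we have $v^2\le(1+v)\rho$. Hence

$$v\le1+\rho;\qquad v^2\le2\rho\ \text{ if }v\le1;\qquad v\le2\rho\ \text{ if }v\ge1. \tag{A.2}$$

If $EX=0$ and $v\le1$, then $f\ge cf_Z$. This follows from Jensen's inequality under (N), and from Chebyshev's inequality and the Lipschitz condition under (H).

**Lemma A.1.** *a) If $0<\epsilon\le1/8$ and $B=L/\sqrt\epsilon$, then*

$$E\{(1+Z^2)1(|W|>B)\}\le8\epsilon\|m\|^2+2\tau(L).$$

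*b) If $EX=0$ and $\kappa(w)=E\{\min(X^2,|X|)\mid W=w\}$, then $\|\kappa\|^2\le C\rho$.*

**Proof of Lemma A.1.** Let $a$ be the left side in a), and let $a'=E\{W^21(|W|>B)\}$. When $|W|>B$ we have $1\le L^2\le\epsilon W^2$, so $a\le2\epsilon a'+\tau(L)$. The identity $W=m(W)+E(Z|W)$ gives $a'\le2\|m\|^2+2a$. These two inequalities imply a).

In b), if $v\ge1$ then $\|\kappa\|^2\le v\le2\rho$. Suppose that $v\le1$. There is a function $h\ge1$ with $\int h^2f_Z<\infty$ such that

$$|f_Z(w-x)-f_Z(w)|\le|x|h(w)f_Z(w)\qquad(|x|\le1).$$

One may take a constant under (H), and $(1+|w|)e^{|w|}$ under (N). Let $w\ge0$, and integrate the identity

$$\min(x^2,|x|)=x+(x^2-x)1(|x|\le1)+2|x|1(x<-1)$$

against $f_Z(w-x)dG(x)$. The first term gives $m(w)f(w)$. The second gives at most $4vh(w)f_Z(w)$, because $|\int_{|x|\le1}x\,dG|=|\int_{|x|>1}x\,dG|\le v$. The third gives at most $2vf_Z(w)$, by monotonicity. The case $w<0$ is symmetric, so $\kappa\le|m|+6vhf_Z/f$. Now use $f\ge cf_Z$ and (A.2). ∎

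**Lemma A.2.** *Under (H), for each $\delta>0$ there is $\lambda$ such that (2.2) satisfies $E\|\hat m-m\|^2\le\delta\rho+C_\delta L^3/n$ for every $G$.*

**Proof of Lemma A.2.** The estimator is translation equivariant, so take $EX=0$. Differentiating Kolmogorov's formula gives $-\phi_Z'(t)/t=\phi_Z(t)\phi_U(t)$. The left side is the characteristic function of the density $f^*(z)=\int_z^\infty yf_Z(y)dy$. Thus $Z+U$ has density $f^*$, and integration by parts gives $E\{ZK(x+Z)\}=EK'(x+Z+U)$.

Let $\hat N$ and $\hat D$ be the sample means of $K_*(W_i-w)$ and $K(W_i-w)$, with expectations $N$ and $D$. Then $N=E\{(X-w)K(W-w)\}$. Put $q=N/D$ and

$$\bar m(w)=w+q=\int K(t)m(w+t)f(w+t)dt\Big/\int K(t)f(w+t)dt .$$

*Bias.* Since $\log f$ has the Lipschitz bound of $\log f_Z$,

$$\|\bar m-m\|^2\le C\sup_{|t|\le\lambda}\|m(\cdot+t)-m\|^2 .$$

Let $R_t(z)=f_Z(z+t)/f_Z(z)$ and $\Delta_t(w,x)=R_t(w-x)-R_t(w)$. Then $|\Delta_t|\le C|t|$ and

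$$m(w+t)-m(w)=\frac{f(w)}{f(w+t)}E\big[\{X-m(w)\}\Delta_t(w,X)\mid W=w\big].$$

If $v\ge1$, the squared norm of this function is at most $Ct^2v\le2Ct^2\rho$. If $v\le1$, its absolute value is at most

$$C|t|\{|m(w)|+\kappa(w)\}+C\frac{f_Z(w)}{f(w)}\int_{|x|\le1}|x|\,|\Delta_t(w,x)|\,dG(x).$$

The first term has norm at most $C|t|\rho^{1/2}$, by Lemma A.1. Write $\|\cdot\|_Z$ for the norm of $L^2(f_Z)$. For $|x|\le1$ we have $\|\Delta_t(\cdot,x)\|_Z\le C|x|\,\|R_t'\|_Z$. By $f\ge cf_Z$ and Minkowski's inequality, the second term has norm at most $Cv\|R_t'\|_Z\le C\rho^{1/2}\|R_t'\|_Z$. Finally, almost everywhere,

$$R_t'(z)=R_t(z)\{(\log f_Z)'(z+t)-(\log f_Z)'(z)\}.$$

As $(\log f_Z)'$ is bounded, continuity of translation gives $\|R_t'\|_Z\to0$ as $t\to0$. We may therefore fix $\lambda$, independently of $G$, so that $\|\bar m-m\|^2\le\delta\rho/4$.

*Variance.* Constants may now depend on $\lambda$. Put $\eta=1/n$ and $Q(w)=E(1+Z^2|W=w)$. The function $fQ$ is a mixture of translates of $(1+z^2)f_Z(z)$, so its logarithm is Lipschitz. By iii), $f^*(z)\le C(1+z^2)f_Z(z)$, and hence the density of $W+U$ is at most $CfQ$. It follows that, at each $w$,

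$$cf\le D\le Cf,\qquad q^2\le CQ,\qquad EK_*^2(W-w)\le CfQ .$$

Both kernels are bounded, so the fourth-moment formula for a sample mean gives

$$\{E(\hat N-N)^4\}^{1/2}\le C\eta(fQ+\eta),\qquad\{E(\hat D-D)^4\}^{1/2}\le C\eta(f+\eta).$$

Chernoff's bound $P(\hat D<D/2)\le e^{-nD/8}$ gives $E(\hat D+\eta)^{-4}\le C(f+\eta)^{-4}$. Apply the Cauchy–Schwarz inequality to

$$\hat m-\bar m=\{\hat N-N-q(\hat D-D)-q\eta\}/(\hat D+\eta).$$

The result is $E(\hat m-\bar m)^2\le CQ\eta/(f+\eta)$, and so $E\|\hat m-\bar m\|^2\le C\int Q\min(f,\eta)$.

Let $B=L/\sqrt\epsilon$. Since $Q(w)\le1+L^2+E\{Z^21(|Z|>L)|W=w\}$, the integral over $|w|\le B$ is at most $2B(1+L^2)/n+\tau(L)$. By Lemma A.1 the rest is at most $8\epsilon\rho+2\tau(L)$. Choose $\epsilon$ small in terms of $\delta$ and $\lambda$, and use (A.1). ∎

**Lemma A.3.** *Under (N), $E\|\tilde m-m\|^2\le C\epsilon\|m\|^2+C_\epsilon L^3/n$ for every $G$.*

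**Proof of Lemma A.3.** Always $\|\tilde m-m\|^2\le2L^2+2\le4\epsilon B^2$. If $EW^2>B^2/4$, then $\|m\|^2\ge EW^2-2\ge B^2/8$ and we are done. Assume that $EW^2\le B^2/4$. Then each of $X$ and $W$ lies in $[-B,B]$ with probability at least $3/4$.

*Size of $\mathcal S$.* Each $u\in\mathcal U$ is $28B$-Lipschitz, so the bounds on $\int_J e^u$ give $e^u\le CB^2$ and $|u|\le CB^2$. Normalizing $u_2(0)=0$, we have $|u_1|,|u_2|\le CB^2$.

Bronshtein (1976) showed that the convex functions on $[0,1]$ that are bounded by one and $1$-Lipschitz have a uniform $t$-net of log-cardinality at most $Ct^{-1/2}$, for $0<t\le1$. Rescaling gives $\log|\mathcal U_0|\le CB/\sqrt\epsilon$. There are at most $C_\epsilon L^3$ pairs $(a,w_0)$. Consequently

$$\log|\mathcal S|\le C_\epsilon L,\qquad |s|\le CB,\qquad 0\le s'\le CB^2\quad(s\in\mathcal S). \tag{A.3}$$

*Approximation.* Let $m_0(w)=E(X\mid W=w,\ |X|\le7B)$. On $J$ we have $f\ge\frac34f_Z(3B)$, and hence

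$$|m-m_0|\le CBf_Z(5B)/f_Z(3B)\le1/n.$$

In particular $|f'/f|=|m-w|\le10B$ on $J$. With $d\mu(x)=e^{-x^2/2}1(|x|\le7B)dG(x)$,

$$m_0'(w)=\frac{\iint\frac12(x-y)^2e^{(x+y)w}d\mu(x)d\mu(y)}{\iint e^{(x+y)w}d\mu(x)d\mu(y)} .$$

Unless the numerator vanishes identically, the logarithms of numerator and denominator are convex and $14B$-Lipschitz. Also $\int_Jm_0'\le14B$. Thus either $\int_Jm_0'<1/n$ or $\log m_0'\in\mathcal U$.

Let $w_0$ be an integer nearest to the median of $W$. As $f\le0.4$, each side of $w_0$ has probability at least $0.3$. Since $m$ is nondecreasing, $|m(w_0)|\le2\|m\|$. Choose an admissible $a$ within $\epsilon|m_0(w_0)|+1/n$ of $m_0(w_0)$. If $\int_Jm_0'<1/n$, take $s_0=a$. Otherwise take $s_0\in\mathcal S$ with $s_0(w_0)=a$ and $|s_0'/m_0'-1|\le2\epsilon$. In both cases $|s_0-m|\le C\{\epsilon|m|+\epsilon|m(w_0)|+1/n\}$ on $J$, so

$$\|\chi(s_0-m)\|\le C(\epsilon\|m\|+1/n). \tag{A.4}$$

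*Selection.* We first show that $\|\chi s'\|\le CB\|\chi s\|$ for nonconstant $s\in\mathcal S$. Divide $J$ into cells of length between $1/B$ and $2/B$. On each cell, $f$ and $s'$ vary by bounded factors. By concavity, $\chi$ is at least half its maximum over the cell on a subinterval of half the cell's length. On that subinterval $\int s^2\ge cB^{-3}\min(s')^2$. Hence $\int\chi^2(s')^2f\le CB^2\int\chi^2s^2f$ on each cell, as required.

By (A.3), $|\ell_s|\le C\chi(B|s|+s')\le CB^2$. Therefore $E\ell_s^2(W)\le CB^2\|\chi s\|^2$. Bernstein's inequality now shows that, for $t>0$, the sample mean $\bar\ell_s$ satisfies

$$P\big\{|\bar\ell_s-E\ell_s|>\epsilon\|\chi s\|^2+CB^2t/(\epsilon n)\big\}\le2e^{-t}.$$

By a union bound and (A.3), $\Gamma=\max_s(|\bar\ell_s-E\ell_s|-\epsilon\|\chi s\|^2)_+$ has $E\Gamma\le C_\epsilon L^3/n$. Stein's identity gives $E\ell_s=\|\chi(s-m)\|^2-\|\chi m\|^2$. Thus

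$$\|\chi(\hat s-m)\|^2\le\|\chi(s_0-m)\|^2+\epsilon\|\chi\hat s\|^2+\epsilon\|\chi s_0\|^2+2\Gamma .$$

Using $\|\chi s\|^2\le2\|\chi(s-m)\|^2+2\|m\|^2$ and (A.4), we obtain

$$E\|\chi(\hat s-m)\|^2\le C\epsilon\|m\|^2+C_\epsilon L^3/n.$$

For $|w|\le B$ we have $|\tilde m-m|\le|\hat s-m|+(|E(Z|W=w)|-L)_+$. By Jensen's inequality the last term has squared norm at most $\tau(L)$. For $|w|>B$ we have $\tilde m-m=E(Z|W=w)$, and Lemma A.1 applies. ∎

We next construct the examples, using a hypercube as in Assouad's method (Tsybakov, 2009). Fix $M\ge1$, and let $j$ range over the integers in $[L/8,L/4]$. Put

$$\pi_j=(M/n)^{1/2}e^{-j^2/2},\quad w_j=2j\qquad\text{under (N)};$$

$$\pi_j=\{Mf_Z(j)/n\}^{1/2},\quad w_j=j\qquad\text{under (H)}.$$

Then $L\max_j\pi_j\to0$ and $n\sum\pi_j^2\to0$. For a vector $\theta$ of zeros and ones, let $G_\theta$ put mass $\theta_j\pi_j$ at $j$ and the remaining mass at zero. Define $u_j(w)=\pi_jf_Z(w-j)/f_Z(w)$ and $u_+=\sum u_j$. Under $G_\theta$ the density of $W$ is $f_\theta=D_\theta f_Z$, and

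$$D_\theta=1+\sum\theta_j(u_j-\pi_j),\qquad m_\theta=\sum\theta_j\,j\,u_j\big/D_\theta .$$

Note that $\frac12\le D_\theta\le1+u_+$ and $0\le m_\theta\le L\min(1,\sum\theta_ju_j)$.

The intervals $I_j=[w_j,w_j+1)$ are disjoint subsets of $[0,L]$, and

$$u_j^2f_Z\le C(M/n)f_Z(\cdot-w_j)\ \text{ everywhere},\qquad u_j^2f_Z\ge cM/n\ \text{ on }I_j. \tag{A.5}$$

Indeed, under (N), $u_j^2f_Z=(M/n)f_Z(\cdot-2j)$. Under (H), $u_j^2f_Z=(M/n)f_Z(j)f_Z^2(w-j)/f_Z(w)$. The lower bound then follows from monotonicity. The upper bound follows from $f_Z(w)\ge f_Z(j+|w-j|)\ge cf_Z(j)f_Z(w-j)$, which is a consequence of ii).

From (A.1), (A.5) and the fact that $f_Z\ge1/n$ on $[0,L]$, we obtain

$$\int u_ju_+f_Z\le CM/n;\qquad u_+\le C\sqrt M\ \text{ on }[0,L];\qquad \sum_l|l-j|u_l\le C\sqrt{ML}\ \text{ on }I_j. \tag{A.6}$$

Let $H_\theta=\int m_\theta^2f_\theta$ and $k_\theta=\sum\theta_j$. Integrating over the $I_j$ with $\theta_j=1$ for the lower bound, and using (A.6), gives

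$$c\sqrt M\,k_\theta L^2/n\le H_\theta\le CMk_\theta L^2/n. \tag{A.7}$$

The mean $\mu_\theta$ of $G_\theta$ satisfies $\mu_\theta^2\le L^2k_\theta\sum\pi_j^2$. Hence, uniformly in $\theta\ne0$,

$$\mu_\theta^2=o(H_\theta),\qquad \rho(G_\theta)=H_\theta\{1+o(1)\}. \tag{A.8}$$

**Lemma A.4.** *Let the $\theta_j$ be independent Bernoulli$(p)$ variables. Given $\theta$, let $\mathbf W$ be a sample of size $n$ or $n+1$ from $f_\theta$, and put $m^\circ=E\{m_\theta(W_1)|\mathbf W\}$.*

*a) If $M=1$ and $p\le1/2$, then $E(m^\circ)^2\le Cp^2L^3/n$.*

*b) If $p=1/2$, then $E\{m_\theta(W_1)-m^\circ\}^2\ge c_ML^3/n$, and $H_\theta/EH_\theta\to1$ in probability.*

**Proof of Lemma A.4.** When all coordinates but the $j$th are fixed, let subscripts $0$ and $1$ indicate the value of $\theta_j$. Let $F_0,F_1$ be the corresponding densities of $\mathbf W$. Since $\int u_jf_Z=\pi_j$,

$$\int(f_1-f_0)^2/f_0\le2\int u_j^2f_Z\le CM/n. \tag{A.9}$$

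For a), let $q_j=P(\theta_j=1|\mathbf W)$. Then $m^\circ\le L\sum q_ju_j(W_1)$, so

$$(m^\circ)^2\le L^2\sum_jq_j^2\,(u_ju_+)(W_1).$$

By Jensen's inequality, the expectation of the $j$th term can only increase if $q_j$ is also conditioned on the other coordinates. It then becomes $pF_1/\{pF_1+(1-p)F_0\}$. Given those coordinates, (A.9) bounds the expectation of the term by

$$2p^2\int(u_ju_+)(w_1)\,F_1^2/F_0\ \le\ Cp^2\int u_ju_+(1+u_+)^2f_Z .$$

In view of (A.6), it remains to show that $\int u_+^4f_Z\le CL/n$.

Under (N), $\int u_j^4f_Z=n^{-2}e^{4j^2}\le n^{-3/2}$, so $\int u_+^4f_Z\le L^4n^{-3/2}\le L/n$. Under (H), it is enough that $u_+$ be bounded. It is bounded on $[0,L]$ by (A.6). For $w<0$ we have $u_j\le\pi_j$, and for $w>L$ the convexity condition gives $u_j(w)\le Cu_j(L)$. This proves a).

For b), on the event $W_1\in I_j$ reveal all coordinates except the $j$th. This cannot increase the expected conditional variance. Therefore

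$$E\{m_\theta(W_1)-m^\circ\}^2\ge\tfrac14\sum_jE\int1(w_1\in I_j)(m_1-m_0)^2(w_1)\min(F_0,F_1).$$

Two distributions with Kullback–Leibler divergence $\mathcal K$ have $\int\min(dP,dP')\ge\frac12e^{-\mathcal K}$ (Tsybakov, 2009, Lemma 2.6). Apply this, with (A.9), to the observations other than $W_1$. The $j$th integral is then at least $c_M\int_{I_j}(m_1-m_0)^2f_Z$. Direct calculation gives

$$m_1-m_0=\{u_j(j-m_0)+\pi_jm_0\}/D_1,$$

$$(j-m_0)D_0=j\Big(1-\sum_{l\ne j}\theta_l\pi_l\Big)+\sum_{l\ne j}\theta_l(j-l)u_l .$$

By (A.6), the last expression is at least $L/20$ on $I_j$, and so $m_1-m_0\ge c_MLu_j$ there. By (A.5), each $j$ contributes at least $c_ML^2/n$. This proves the first assertion.

For the second, allow $\theta_j\in[0,1]$. By (A.6) and $L\pi_j\to0$,

$$\Big|\frac{\partial H_\theta}{\partial\theta_j}\Big|=\Big|\int\{2ju_jm_\theta-m_\theta^2(u_j-\pi_j)\}f_Z\Big|\le CL^2\int(u_ju_++\pi_ju_+^2)f_Z\le C_ML^2/n .$$

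The Efron–Stein inequality gives $\mathrm{Var}(H_\theta)\le C_ML^5/n^2$, while $EH_\theta\ge cL^3/n$ by (A.7). ∎

**Proof of Theorem 1.** Under (H) the upper bound is Lemma A.2. Under (N), apply Lemma A.3 conditionally on the half sample that supplies the origin $\bar W$. After averaging, $\|m\|^2$ is replaced by $\rho+E(\bar W-EX)^2$, which is at most $\rho+3(2+\rho)/n$ by (A.2). Since $L_n$ is nondecreasing, a small $\epsilon$ gives the bound.

For the lower bound use Lemma A.4 a), with the estimator computed from $W_2,\dots,W_{n+1}$ and evaluated at $W_1$. Its average risk is at least $EH_\theta-E(m^\circ)^2$. Since $\rho(G_\theta)\le H_\theta$, (A.7) shows that the supremum in the theorem is at least

$$\{(1-\delta)cp-Cp^2\}L^3/n .$$

Take $p$ to be a small multiple of $1-\delta$. ∎

For the remaining proofs, let $\xi_i$ be $Y_i$ standardized under $p_0$, and put

$$e_i=\{m(W_i)-EX\}/(n\rho_n)^{1/2},\qquad S=\sum e_i\xi_i,\qquad \Lambda=dP_{n,d}/dP_{n,0}.$$

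**Lemma A.5.** *Along a regular sequence the following hold under $P_{n,0}$.*

*a) $\max|e_i|\to0$ and $|e|\to1$ in probability, and $S$ is asymptotically standard normal.*

*b) $\Lambda=\exp(dS-d^2/2)+o_P(1)$.*

*c) If $x$ is a function of the $W_i$ with $|x-x^*|^2=o_P(n\rho_n)$, then $T(x)=S+o_P(1)$, and the test $1\{T(x)>z_0\}$ is efficient.*

**Proof of Lemma A.5.** Constants may depend on $d$ and on the model (1.1). Take $EX=0$. By (2.4) we can choose $\epsilon_n\to0$ so slowly that $R=\epsilon_n(n\rho_n)^{1/2}$ satisfies

$$R\ge1,\qquad E\{X^21(|X|>R)\}=o(\epsilon_n^2\rho_n).$$

Let $\tilde X=X1(|X|\le R)$ and $\tilde e_i=E(\tilde X_i|W_i)/(n\rho_n)^{1/2}$. Then $E|e-\tilde e|^2\to0$ and $|\tilde e_i|\le\epsilon_n$. Hence $E|\tilde e|^2\to1$ and $\mathrm{Var}(|\tilde e|^2)\le C\epsilon_n^2$. This gives the first two claims of a). Under the null hypothesis the $\xi_i$ are independent of the $W_i$, so the third follows from Lindeberg's theorem applied conditionally.

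For b), note that $nP(X\ne\tilde X)\to0$. Generating the responses from $\tilde X$ instead of $X$ therefore changes $\Lambda$ by $o(1)$ in $L^1$. For small $t$, Taylor expansion of (1.1) gives

$$p_t(Y)/p_0(Y)=1+tI^{1/2}\xi+r_t(Y),$$

where under $p_0$ the remainder has mean zero and second moment at most $Ct^4$. The modified likelihood ratio is thus $\prod(1+y_i)$ with $y_i=d\tilde e_i\xi_i+\bar r_i$. Here $\bar r_i$ is the average of $r_{\beta\tilde X}(Y_i)$ over the law of $X$ given $W=W_i$.

The $\bar r_i$ are independent and centered. Since $\tilde X^2\le R\min(X^2,|X|)$, Minkowski's inequality and Lemma A.1 give

$$nE\bar r_1^2\le Cn\beta^4R^2\|\kappa\|^2\le C\epsilon_n^2 .$$

With a), this yields $\sum y_i=dS+o_P(1)$, $\sum y_i^2=d^2+o_P(1)$ and $\max|y_i|=o_P(1)$. Taking logarithms proves b).

For c), $E(n\bar e^2)=1/n$. So the unit vector in the direction of $(x_i-\bar x)$ is within $o_P(1)$ of $e$. Computing the conditional variance given the $W_i$, and using consistency of $S_Y$, gives $T(x)-S=o_P(1)$. By b) and Le Cam's third lemma, $T(x)$ is asymptotically $N(d,1)$ under $P_{n,d}$. ∎

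**Proof of Theorem 2.** Put $\mathcal E_k=|x^{(k)}-x^*|^2$ and fix $k_0\ge4$. By (2.5) and Markov's inequality, outside an event of probability at most $\sum_{k\ge k_0}k^{-2}$,

$$\mathcal E_k\le k^{-2}n\rho_n+k^2A_kL^3\qquad\text{for all }k\ge k_0\text{ with }n_k\le n .$$

The centered sum of squares of $x^*$ is $n\rho_n\{1+o_P(1)\}$, and $L^3=o(n\rho_n)$. Outside a further event of vanishing probability we therefore have $V_{k_0}\ge n\rho_n/4$, so that $\hat k\ge k_0$. By the definition of $\hat k$,

$$\mathcal E_{\hat k}\le k_0^{-2}(n\rho_n+V_{\hat k})\le k_0^{-2}(4n\rho_n+2\mathcal E_{\hat k}).$$

Thus $\mathcal E_{\hat k}\le5n\rho_n/k_0^2$. As $k_0$ is arbitrary, $\mathcal E_{\hat k}=o_P(n\rho_n)$, and Lemma A.5 c) applies. ∎

**Proof of Theorem 3.** Generate $\theta$ and a sample $\mathbf W$ of size $n$ as in Lemma A.4, with $pL\to\infty$. Call $\theta$ *good* if $k_\theta\ge\frac12Ek_\theta$. This event has probability tending to one. By (A.7) and (A.8), a good $\theta$ has

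$$\rho(G_\theta)\ge c\sqrt M\,pL^3/n. \tag{A.10}$$

Since $|X-EX|\le L$, every sequence of good $\theta$ is regular. The conclusions of Lemma A.5 therefore hold uniformly over good $\theta$, and so also when $\theta$ is random. For other $\theta$, set $e=0$ and $\Lambda=1$.

We use the standard device of a second draw from the posterior. Given $\mathbf W$, let $\theta'$ be an independent copy of $\theta$. Generate the responses $\mathbf Y$ from $p_0$, independently of everything else. Then $(\theta',\mathbf W,\mathbf Y)$ has the same law as $(\theta,\mathbf W,\mathbf Y)$. Define $e'$ and $S'$ from $\theta'$, and let $R_n=\sum e_ie_i'$. Lemma A.5 a) and the conditional Lindeberg theorem give the following fact.

(∗) Along any subsequence on which $R_n$ converges in law to some $R$, the pair $(S,S')$ converges in law to a pair that, given $R$, is standard bivariate normal with correlation $R$.

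*Proof of i).* Take $p=1/2$, and take $M$ so large that the right side of (A.10) exceeds $AL^3/n$. Suppose that $\psi_n$ is efficient along every sequence of good $\theta$. Along any such sequence, $\psi_n$ and $1(S>z_0)$ have the same limiting size and power. So with $d=1$,

$$E_{n,0}\big[\{1(S>z_0)-\psi_n\}(\Lambda-e^{z_0-1/2})\big]\to0 .$$

The integrand is uniformly integrable, because $\Lambda\ge0$ and its limit in law both have mean one. By Lemma A.5 b), the integrand equals

$$|1(S>z_0)-\psi_n|\;|e^{S-1/2}-e^{z_0-1/2}|+o_P(1).$$

It follows that $\psi_n-1(S>z_0)\to0$ in probability, uniformly over good $\theta$.

The test $\psi_n$ depends only on the data, so also $\psi_n-1(S'>z_0)\to0$ in probability. The events $S>z_0$ and $S'>z_0$ thus coincide with probability tending to one. By (∗) this forces $R_n\to1$, and hence $|e-e'|\to0$, in probability.

Let $x_i=m_\theta(W_i)/(nEH_\theta)^{1/2}$, and define $x'$ from $\theta'$ in the same way. By (A.8) and Lemma A.4 b), $|x-e|\to0$ in probability, and hence $|x-x'|\to0$ in probability. Now $E|x|^2=1$ and $|x|^2\to1$ in probability, so $|x|^2$ and $|x'|^2$ are uniformly integrable. Consequently $E|x-x'|^2\to0$. But Lemma A.4 b) and (A.7) give

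$$E|x-x'|^2=2E\{m_\theta(W_1)-m^\circ\}^2/EH_\theta\ge c_M .$$

This contradiction proves i).

*Proof of ii).* Take $M=1$, and let $p\to0$ so slowly that $pL\to\infty$ and $pL^3/(nr_n)\to\infty$. By (A.10), every good $\theta$ has $\rho(G_\theta)\ge r_n$ for large $n$. By Lemma A.4 a),

$$E\sum_im_\theta(W_i)m_{\theta'}(W_i)=nE(m^\circ)^2\le Cp^2L^3 .$$

The summands are nonnegative. When $\theta$ and $\theta'$ are good, $n\{\rho(G_\theta)\rho(G_{\theta'})\}^{1/2}\ge cpL^3$. By (A.8), omitting the centering changes $e$ and $e'$ by vectors of length $o(1)$. Hence $R_n=O_P(p)+o_P(1)$, and by (∗) the variables $S$ and $S'$ are asymptotically independent.

For $t>0$ let $h_t(s)=\min\{t,\exp(ds-d^2/2)\}$ and $a_t=\int h_t\,d\Phi$. Given the data, $\theta$ and $\theta'$ are independent and identically distributed. Therefore

$$E\big[E\{h_t(S)|\mathbf W,\mathbf Y\}^2\big]=E\{h_t(S)h_t(S')\}\to a_t^2 .$$

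Since also $Eh_t(S)\to a_t$, the conditional expectation tends to $a_t$ in mean square. By Lemma A.5 b),

$$E\{1(\theta\text{ good})(1-\psi_n)\Lambda\}\ge E\{(1-\psi_n)h_t(S)\}-o(1)=a_tE(1-\psi_n)-o(1).$$

As $t\to\infty$, $a_t\to1$. It follows that the prior average of $E_{n,d}\psi_n-E_{n,0}\psi_n$ over good $\theta$ has limit superior at most zero. For each $n$, choose the good $\theta$ that minimizes this difference. The resulting sequence proves ii). ∎
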